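# The Most Probable Partition in Intrinsic Bayes Clustering Can Have Linearly Many Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casella, Moreno and Girón (2014) cluster normal data by combining intrinsic Bayes factors with a prior on partitions. They recommend the hierarchical uniform prior, supported by consistency results for classes of partitions, and in applications they report the most probable partitions. We show, for the model without regressors, that consistency does not extend to these partitions.

With two equally likely, widely separated normal clusters and any bound $T\ge2$ on the number of clusters, the posterior mode has exactly $T$ clusters with probability tending to one. This holds for both the hierarchical uniform and the Ewens-Pitman prior. Without a bound, and for a correctly specified normal mixture with a fixed but very large number of components, the hierarchical uniform mode has at least $cn$ clusters. Yet the posterior probability of so many clusters tends to zero, and the Ewens-Pitman mode has only $O(\sqrt{\log n})$. We also prove a dichotomy for the Ewens-Pitman mode: for every compactly supported density of bounded variation, its number of clusters is either bounded or of exact order $n/(\log n)^3$.

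**Keywords:** Bayesian model selection, Entropy-constrained quantization, Inconsistency, Intrinsic priors, Posterior mode, Product partition models

## 1 Introduction

Let $y_1,\dots,y_n$ be real observations that are to be divided into clusters. Within a cluster they are modeled as normal with a common mean, and all clusters share an unknown variance. A prior on the parameters and a prior on partitions give each partition a posterior probability.

There are two ways to read off a number of clusters. One adds the probabilities of all partitions with $p$ clusters. The other finds the most probable partitions and counts their clusters. Casella, Moreno and Girón (2014), hereafter CMG, study the first in their consistency theorems and use the second in their data analyses. They conclude that their hierarchical uniform prior (HUP) leads to partitions with few clusters. We ask how far that conclusion can be made into a theorem, and find that it can fail by the largest possible order.

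### 1.1 Background

Much is known about the posterior distribution of the number of clusters. For Dirichlet process mixtures, Miller and Harrison (2014) prove inconsistency, Ascolani et al. (2023) recover consistency in certain models by a prior on the concentration parameter, and Ascolani (2026) obtains logarithmic growth. These results do not determine the mode, which can be unrepresentative of the posterior (Wade and Ghahramani 2018).

The closest work is Rajkowski (2019), on the mode under the Ewens-Pitman prior when the within-cluster variance is fixed in advance. He proves that the number of clusters stays bounded for data of bounded support. He also proves, without a rate, that it diverges for exponential data when the assumed variance is small. Noble and Rajkowski (2019) allow unknown variances and derive the first-order score of a fixed partition of the sample space.

Here the variance is learned, so it can shrink as the partition is refined. Bounded support then no longer keeps the number of clusters bounded, and a first-order score no longer identifies the mode. We obtain rates of growth, and show that they depend on the prior.

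Several of our ideas have precedents. Maximizing over partitions is known to bias parameter estimates (Bryant and Williamson 1978). Our criterion $J$ is a form of the entropy-constrained quantization criterion, whose limit for fine grids is due to Gish and Pierce (1968). Improving a quantizer by a new cell in the tail is the idea of György et al. (2003). The balance in Lemma 3, between a quadratic cost and a square-root random gain, is in the spirit of Imry and Ma (1975).

### 1.2 An Example

In their model (17), CMG simulate clusters with means $1,2,\dots,t$ and unit variance. With equal proportions this gives the density

$$g_t(y)=\frac1t\sum_{l=1}^t\phi(y-l),\tag{1}$$

where $\phi$ is the standard normal density. For large $t$ it is nearly constant on a long interval. Splitting all clusters in half then gains almost as much in likelihood as it loses in prior probability. The tie is broken by random fluctuations in the spacings of the data, which a very fine partition can exploit. Table 1 shows the outcome for this and three other densities.

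**Table 1:** Number of clusters in the mode, with probability tending to one, when no bound is imposed.

| Sampling density | Ewens-Pitman | HUP |
|---|---|---|
| $\frac12N(-\mu,1)+\frac12N(\mu,1)$, $\mu\ge25$ | diverges | diverges |
| $g_t$, fixed $t\ge10^{11}$ | $O(\sqrt{\log n})$ | order $n$ |
| Uniform | order $n/(\log n)^3$ | order $n$ |
| Exponential | $n/(\log n)^{3+o(1)}$ | order $n$ |

### 1.3 Summary

Section 2 defines the procedure, and Section 3 relates it to a quantization problem. Section 4 states the main theorems, Section 5 applies them to standard densities, and Section 6 discusses their scope. The proofs of the lemmas and theorems are collected in the appendix.

## 2 Partitions, Priors and Posterior Probabilities

Throughout, the $y_i$ are independent with a density $f$ of bounded variation that has finite moments of all orders. We write $h=-\int f\log f$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Positive constants $c,C$ may change from line to line. They may depend on $f$ and the prior, but not on $n$ or the partition.

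Let a partition $\mathbf r$ have $p$ clusters, of sizes $n_1,\dots,n_p$. Let $nD$ be its within-cluster sum of squares, $ns^2$ the total sum of squares, and $\rho=D/s^2$. With an intercept only, the intrinsic Bayes factor against one cluster (CMG, Theorem 1) can be written

$$B(\mathbf r)=\frac2\pi\int_0^{\pi/2}\frac{q_p^{(p-1)/2}}{\{q_p+(1-q_p)\rho\}^{(n-1)/2}}\,d\varphi,\qquad q_p=\frac{(p+1)\sin^2\varphi}{n+(p+1)\sin^2\varphi}.\tag{2}$$

We use this exact formula, in which a singleton contributes zero to $D$. CMG describe a substitute sum of squares for clusters too small to fit a regression, but an intercept can be fitted in every cluster. We make no claim about variants that charge singletons.

The Ewens-Pitman prior, with fixed $\lambda>0$, and the HUP are

$$\pi^{EP}(\mathbf r)=\frac{\Gamma(\lambda)\lambda^p}{\Gamma(n+\lambda)}\prod_j(n_j-1)!,\qquad \pi^{HU}(\mathbf r)=\frac{\prod_jn_j!}{n!}\,\frac{R}{b(n,p)}\,\frac{m^I(p)}{\sum_{k=1}^nm^I(k)}.$$

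Here $R=\prod_i(\#\{j:n_j=i\})!$, and $b(n,p)$ counts the partitions of the integer $n$ into $p$ parts. The Poisson-intrinsic distribution is

$$m^I(p)=\int_0^\infty\frac{x^pe^{-x}}{p!}\,\frac{e^{-x-1}\cosh(2\sqrt x)}{\sqrt{\pi x}}\,dx.$$

The posterior probability of $\mathbf r$ is proportional to $e^{S(\mathbf r)}$, where $S=\log(\pi B)$ is its *score*. A *mode* is any maximizer of $S$, and $\hat p$ is its number of clusters. When only partitions with $p\le T$ are allowed, we write $\hat p_T$.

## 3 The Score as a Quantization Criterion

Define

$$H(\mathbf r)=-\sum_j\frac{n_j}n\log\frac{n_j}n,\qquad J(\mathbf r)=H+\tfrac12\log(12D).$$

Let $J_p$ be the minimum of $J$ over partitions with at most $p$ clusters, so that $J_1=\frac12\log(12s^2)$.

**Lemma 1.** *W.h.p., every partition with $p<n$ satisfies $S^{HU}(\mathbf r)\le U(\mathbf r)$ and $S^{EP}(\mathbf r)\le U(\mathbf r)-p\log n$, where*

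$$U(\mathbf r)=nJ_1-\max\{nJ_p,\ nJ(\mathbf r)-p\log n\}+Cp\log(en/p).$$

*For every sample without ties and every partition with $p<n$,*

$$S^{HU}(\mathbf r)\ge(n-p-1)\{J_1-J(\mathbf r)\}-p\{\tfrac32\log(n/p)+4\}-C\sqrt n,\tag{3}$$

$$S^{EP}(\mathbf r)\ge(n-p-1)\{J_1-J(\mathbf r)\}-Cp\log n.\tag{4}$$

*Proof.* See Appendix A.2. □

When $p$ is proportional to $n$, the HUP therefore charges only a constant per cluster, while the Ewens-Pitman prior charges order $\log n$.

For a partition $Q$ of the line into finitely many intervals, define $J(Q)$ in the same way, using the entropy of the cell probabilities and the mean within-cell variance under $f$. Put

$$J_*=\min\{h,\ \inf_QJ(Q)\}.$$

Call $f$ *flat* if $J(Q)\ge h$ for every $Q$. Fine grids have $J$ close to $h$, so flatness says that no finite clustering improves on them. The next two lemmas bound what can be gained by fitting a partition to the sample.

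**Lemma 2.** *There is $\theta\in(0,1/2]$ such that, w.h.p., every partition with $p\le\theta n$ satisfies*

$$J(\mathbf r)\ge J_*-C(p/n)^{2/3}-Cn^{-1/32},\tag{5}$$

*and, if $12D\le1$, also*

$$J(\mathbf r)\ge h-C(p/n)^{2/3}-CD^{1/8}.\tag{6}$$

**Lemma 3.** *Fix an interval $I$ on which $f\ge\alpha>0$. Let $50\le N\le\sqrt n$, let $L$ be an integer with $3\le L\le\sqrt n$, and let $I'$ be a bounded interval. All three may depend on $n$. There is a data-dependent partition with*

$$J\le h+\frac1{4L^2}-\frac{0.15\,\alpha|I|}{\sqrt N}+O_P(n^{-1/2}),$$

$$\frac pn\le\frac{(L+1)\alpha|I'|}N+\Pr(y_1\notin I')+O_P(n^{-1/2}).$$

*Proofs.* See Appendices A.3 and A.4. □

## 4 The Effect of the Prior on the Most Probable Partition

### 4.1 A Bounded Number of Clusters

CMG reject the uniform prior because it selects the largest permitted number of clusters. The modes under their two preferred priors can do the same.

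**Theorem 1.** *Let $f$ be the density of $\frac12N(-\mu,1)+\frac12N(\mu,1)$, and use either prior.*

*(a) For every $\mu>0$ there is $\epsilon>0$ such that, w.h.p., no mode consists of two clusters with proportions within $\epsilon$ of $1/2$. This holds with any fixed bound $T\ge3$, or with no bound.*

*(b) If $\mu\ge25$, then $\hat p_T=T$ w.h.p. for every fixed $T\ge2$. Consequently $\hat p\to\infty$ in probability.*

*Proof.* See Appendix A.5. □

### 4.2 An Unrestricted Number of Clusters

The search algorithm of CMG ranges over all partitions. In that setting the Ewens-Pitman mode has only two kinds of behavior.

**Theorem 2.** *Use the Ewens-Pitman prior.*

*(a) If $f$ is not flat, then $\hat p\le1+C(\max_iy_i-\min_iy_i)$ w.h.p.*

*(b) If $f$ is flat, then for every $\epsilon>0$, w.h.p.,*

$$n/(\log n)^{3+\epsilon}\le\hat p\le Cn/(\log n)^3.$$

*If $f$ also has compact support, then $\hat p\ge cn/(\log n)^3$ w.h.p.*

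*Proof.* See Appendix A.6. □

Say that the HUP *fragments* $f$ if there is $c>0$ with the following property. For every fixed $K$, w.h.p., each of the $K$ most probable partitions has at least $cn$ clusters, and is at least $e^{cn}$ times as probable as any partition with fewer than $cn$ clusters.

**Theorem 3.** *The HUP fragments every flat density.*

*Proof.* See Appendix A.7. □

Under the HUP the gain in score is of order $n$, so it survives a small departure from flatness. This gives an example inside the model.

**Theorem 4.** *Fix $t\ge10^{11}$ and let $f$ be the normal mixture $g_t$ of (1).*

*(a) The HUP fragments $f$.*

*(b) For every $\epsilon>0$, the HUP posterior probability of $\{p\ge\epsilon n\}$ tends to zero in probability.*

*(c) The Ewens-Pitman mode has at most $C\sqrt{\log n}$ clusters w.h.p.*

*Proof.* See Appendix A.8. □

**Remark 1.** Theorems 1 and 4 also hold when the true clusters have fixed, equal sizes. Han and Niles-Weed (2024, Corollary 1.3) compare a random permutation of independent $N(\theta_i,1)$ variables, $|\theta_i|\le M$, with $n$ independent draws from the average of these laws. They bound the $\chi^2$ divergence of the first law from the second by a function of $M$ alone. Permutation-invariant statements that hold w.h.p. for the mixture therefore hold w.h.p. for fixed sizes.

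## 5 Examples

A normal density is not flat, since $12<2\pi e$ and so the one-cell partition has $J<h$.

To prove flatness, it suffices to show that on every interval the conditional entropy is at most $\frac12\log(12v)$, where $v$ is the conditional variance. Concavity of the logarithm and the chain rule for entropy then give $J(Q)\ge h$. For a uniform density the condition holds with equality.

The exponential density, whose optimal quantizers were found by Sullivan (1996), is also flat. Rescale a bounded cell to $[-1,1]$, where the conditional density is proportional to $e^{-ax}$. Its variance is $v(a)=a^{-2}-\sinh^{-2}a$, and its entropy has derivative $-av(a)$. The function

$$1/v(a)-a^2=a^4/(\sinh^2a-a^2)$$

is decreasing, because its reciprocal is a power series in $a^2$ with positive coefficients. Hence $v'/(2v)\ge-av$, and the condition follows from equality at $a=0$. On a half-line it reads $1\le\frac12\log12$.

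Theorems 2 and 3 now give the last two rows of Table 1.

## 6 Discussion

The consistency theorems of CMG concern sums over classes of partitions, and our results do not contradict them. They show that such theorems cannot be extended to the partitions that are reported. We add four comments.

1. Agreement among the top partitions need not indicate posterior support. In Theorem 4 the top 25 partitions all belong to a set whose posterior probability vanishes.

2. Fragmentation is possible because the factor $R$ returns almost $p!$ to a fine partition, while $m^I(p)$ decays only geometrically. If $m^I$ is replaced by an ordinary Poisson distribution, the first step of Appendix A.6 applies and gives $\hat p=o_P(n)$.

3. The results are asymptotic, and the proofs of Theorems 1 and 4 require enormous samples. They limit what can be proved about the procedure. They do not predict its behavior on data sets of ordinary size, or assert that a stochastic search will find the mode.

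4. We have not treated regressors, or determined all the densities that the HUP fragments.

## Appendix A Technical Details

### A.1 Preliminary Facts

**(F1)** An integer-valued variable $V$ with $E|V|=u$ has entropy at most $\log(1+2u)+u\log(1+1/u)$. This is Gibbs' inequality against probabilities proportional to $\{u/(1+u)\}^{|v|}$. The entropy is thus at most $1+\log(1+2u)$, and at most $3\sqrt u$.

**(F2)** The multinomial theorem and Stirling's bounds give

$$0\le nH+\log\Big(\prod_jn_j!/n!\Big)\le p\log(en/p).$$

**(F3)** Making one observation a singleton does not increase $D$, and increases $nH$ by at most $\log(en)$.

**(F4)** Any partition can be replaced by runs of consecutive order statistics, with the same sizes and no larger $D$ (compare Fisher 1958). To see this, assign the sorted observations to the sorted cluster means and use the rearrangement inequality.

**(F5)** Since $q_p+(1-q_p)\rho\ge\max(q_p,\rho)$, we have $B\le\rho^{-(n-p)/2}$. For a fixed partition and an i.i.d. normal sample, $EB=1$. Indeed, for $1<p<n$ the statistic $\rho$ is Beta$(\frac{n-p}2,\frac{p-1}2)$ and the integrand of (2) has mean one. For $p=1$ or $n$, $B=1$.

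We will use the functions

$$\Lambda(\mathbf r,\Delta)=H+\log\Delta+\frac{6D}{\Delta^2}-\frac12,\qquad \kappa(x)=\frac{x^2-1}2-\log x\ge\frac{(x-1)^2}2,$$

$$\psi(v)=6\big(v-\lfloor v\rfloor-\tfrac12\big)^2-\tfrac12=\frac6{\pi^2}\sum_{k\ge1}\frac{\cos2\pi kv}{k^2}.$$

Note that $J=\inf_{\Delta>0}\Lambda$, attained at $\Delta=\sqrt{12D}$ when $D>0$.

### A.2 Proof of Lemma 1

Put $M=\prod_jn_j!/n!$.

**Upper bounds.** We have $\pi^{HU}\le Mp!$, $\pi^{EP}\le Cn\lambda^pM$ and $\log p!\ge p\log n-p\log(en/p)$. It therefore suffices to show $\log(Mp!B)\le U$. The bound involving $J(\mathbf r)$ follows directly from (F2) and (F5).

For the bound involving $J_p$, work on the event that $c\le s^2\le C$ and $\sum|y_i|\le Cn$. Let $\delta=\sqrt{pD/n}$, and label each cluster by the integer part of its mean divided by $\delta$. Merge the clusters with equal labels to obtain $\mathbf r'$, whose quantities we mark with primes. Then $D'\le D+\delta^2=(1+p/n)D$.

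Suppose $k_v$ clusters have label $v$. A multinomial coefficient with $k$ positive parts is at least $k!$, so $Mp!\le M'p!/\prod_vk_v!$. The mean absolute label of a cluster is at most $1+Cn/(p\delta)$. By (F2) and (F1),

$$\log\frac{p!}{\prod_vk_v!}\le p\log\frac{Cn}{p\delta}\le-\frac p2\log\rho+Cp\log(en/p).$$

Apply (F2) to $M'$ and (F5) to $B$. This gives

$$\log(Mp!B)\le-nH'-\tfrac n2\log\rho+Cp\log(en/p)\le n\{J_1-J(\mathbf r')\}+C'p\log(en/p).$$

Finally, $J(\mathbf r')\ge J_p$.

**Lower bounds.** With $u=(p+1)\sin^2\varphi/n$, the integrand of (2) is at least $u^{(p-1)/2}(\rho+u)^{-(n-1)/2}$. Restrict the integral to $\sqrt\rho/2\le\sin\varphi\le\sqrt\rho$, a set of length at least $\sqrt\rho/2$. This gives

$$\log B\ge-\tfrac12(n-p-1)\log\rho-\tfrac p2\log(4en/p)-2.$$

Since $-\frac12\log\rho=J_1-J+H$ and $H\le\log p$,

$$\log B\ge(n-p-1)(J_1-J)+nH-(p+1)\log p-\tfrac p2\log(4en/p)-2.\tag{7}$$

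Now (4) follows from $\log\pi^{EP}\ge-nH-Cp\log n$.

For the HUP, $p!/R$ counts the distinct orderings of the cluster sizes, so it is at most $\binom{n-1}{p-1}$. Hence

$$\log R\ge p\log p-p-p\log(en/p).$$

Also $b(n,p)\le e^{\pi\sqrt{2n/3}}$, by the classical bound on the partition function, and $\cosh\ge1$ gives $m^I(p)\ge c2^{-p}/p$. Adding these bounds and $\log M\ge-nH$ to (7) proves (3), because $\frac52+2\log2<4$. □

### A.3 Proof of Lemma 2

Let $\Phi_n(\Delta)=\min_{\mathbf r}\Lambda(\mathbf r,\Delta)$.

**Step 1: uniform samples.** We show that, for a uniform sample on $(0,1)$ and all $n\ge1$ and $\Delta>0$,

$$E\Phi_n(\Delta)\ge-C\{(n\Delta)^{-2/3}+n^{-1/2}\}.\tag{8}$$

Let $X_1<X_2<\cdots$ be a unit-rate Poisson process, let $\xi_i=X_{i+1}-X_i-1$, and fix $m\ge1$. Give a cluster of size $a$ and sum of squares $RSS$ the cost

$$G=a\log(m/a)+6\,RSS/m^2-a/2.$$

We claim that, minimizing over partitions of $X_1,\dots,X_n$,

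$$E\min\sum G\ge-C(nm^{-2/3}+\sqrt n).\tag{9}$$

By (F4) we may take the clusters to be runs. For the run $\{j+1,\dots,j+a\}$, put $x=a/m$ and

$$Z=\sum_{l=1}^a\gamma(l/a)\,\xi_{j+l},$$

where $\gamma=1-\psi$, so that $\gamma(v)=6v(1-v)$ on $[0,1]$. The sum of squares is convex in the points. Its tangent at $X_i=i$ gives $RSS\ge(a^3-a)/12+a^2Z/6$, and so

$$G\ge a\kappa(x)+x^2Z-a/(2m^2).$$

Call a run *long* if $x\ge1/3$. For any other run, $\kappa(x)>1/2$ and $Z\ge-a$, whence $a\kappa(x)/2+x^2Z\ge0$. With $\mathcal E=\sum a\kappa(x)$, summed over all runs, we obtain

$$\sum G\ge\frac{\mathcal E}2-\frac n{2m^2}+\sum_{\rm long}Z+\sum_{\rm long}\Big\{\frac a4(x-1)^2+(x^2-1)Z\Big\}.\tag{10}$$

*The last sum in (10).* Suppose $|Z|\le a^{2/3}/8$. Using $|x^2-1|\le(x-1)^2+2|x-1|$, the term in braces is at least $-8Z^2/a\ge-a^{1/3}/8$. Such terms total at least $-Cnm^{-2/3}$.

Any other term is at least $-a^2|Z|$. For a given run, Bernstein's inequality gives $\Pr(|Z|>a^{2/3}/8)\le2e^{-ca^{1/3}}$. Summed over all possible long runs, the expected loss from these terms is at most

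$$Cn\sum_{a\ge m/3}a^{5/2}e^{-ca^{1/3}}\le Cnm^{-2/3}.$$

*The sum of the $Z$.* Let $\Theta_0=0$. Let $\Theta_i-\Theta_{i-1}$ equal $1/a$ when $i$ lies in a long run of size $a$, and zero otherwise. Then $\Theta$ is an integer at the end of every run, so

$$\sum_{\rm long}Z=\sum_{i=1}^n\gamma(\Theta_i)\xi_i.$$

We have $(1/x-1)^2\le18\kappa(x)$ for long runs and $1\le18\kappa(x)$ for the others. Therefore

$$\sum_i(\Theta_i-\Theta_{i-1}-1/m)^2\le18\,\mathcal E/m^2.\tag{11}$$

Write $\mathrm e(v)=\exp(2\pi\sqrt{-1}\,v)$ and fix an integer $k\ne0$. Divide $1,\dots,n$ into consecutive blocks of length $\lceil m^{4/3}/|k|\rceil$, the last possibly shorter. Let $W_i$ be the sum of $\xi_l\,\mathrm e(kl/m)$ from the start of the block containing $i$ up to $i$. Let $V_k$ be the sum of $|W_i|$ over block ends, and let $\tilde V_k^2$ be the sum of $|W_i|^2$ over all other $i$. Neither depends on the partition, and independence of the $\xi_i$ gives

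$$EV_k\le|k|^{1/2}nm^{-2/3}+\sqrt n,\qquad E\tilde V_k^2\le nm^{4/3}/|k|.$$

Sum by parts in each block against $\mathrm e\{k(\Theta_i-i/m)\}$. By (11) and the Cauchy-Schwarz inequality,

$$\Big|\sum_i\xi_i\,\mathrm e(k\Theta_i)\Big|\le V_k+C|k|\tilde V_k\sqrt{\mathcal E}/m.$$

The Fourier coefficients of $\gamma$ are $O(k^{-2})$, its constant term contributes $\sum\xi_i$, and $\sum k^{-3/2}<\infty$. Consequently, for all partitions,

$$\Big|\sum_{\rm long}Z\Big|\le A_1+A_2\sqrt{\mathcal E},$$

where $A_1,A_2$ do not depend on the partition, $EA_1\le C(nm^{-2/3}+\sqrt n)$ and $EA_2^2\le Cnm^{-2/3}$. Since $\mathcal E/2-A_2\sqrt{\mathcal E}\ge-A_2^2/2$, (9) follows.

Now represent the uniform order statistics as $X_i/X_{n+1}$. They are independent of $X_{n+1}$, and $EX_{n+1}^2=(n+1)(n+2)$. For $n\Delta\ge1$, take $m=\Delta\sqrt{(n+1)(n+2)}$. Given the uniform sample, the partition attaining $\Phi_n(\Delta)$ has expected cost at most $n\Phi_n(\Delta)+2$. Thus (9) gives (8). For $n\Delta<1$, use $\Phi_n(\Delta)\ge\Phi_n(1/n)+\log(n\Delta)$.

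**Step 2: general densities.** Let $1/n\le\Delta\le1$, and let $\mathbf r$ attain $\Phi_n(\Delta)$. Compare it with the partition given by a grid of width $\Delta$, whose expected entropy is at most $C\Delta^{-1/2}$ by (F1). This shows that $ED\le C\Delta^{3/2}$.

Take a second grid, of width $\ell=\Delta^{1/4}$, with an independent uniform shift. For its cell $a$, let $w_a$ be the probability, $\hat w_a$ the sample proportion, and $M_a$ the supremum of $f$. Let $A$ be the cell index of a randomly chosen observation, and let $\Lambda_a$ be the value of $\Lambda$ for $\mathbf r$ restricted to cell $a$. The chain rule for empirical entropies gives

$$\Phi_n(\Delta)\ge H(A)-H(A\mid\mathbf r)+\sum_a\hat w_a\Lambda_a.\tag{12}$$

Let $A'$ be the cell index of the chosen observation's cluster mean. Averaged over the observation and the shift, $|A-A'|$ is at most $\sqrt D/\ell$. By (F1),

$$EH(A\mid\mathbf r)\le EH(A-A')\le C\Delta^{1/4}.$$

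The conditional distribution function on cell $a$ maps its observations to uniform variables. It is Lipschitz with constant $M_a/w_a\ge1/\ell$. Given the shift and the counts, (8) therefore bounds the expectation of $\Lambda_a$ from below by

$$\log(w_a/M_a)-C(n\hat w_a\Delta/\ell)^{-2/3}-C(n\hat w_a)^{-1/2}.$$

We sum this using three bounds, each valid for every shift.

- Hölder's inequality and the finite third moment give $\sum w_a^{1/2}\le\sum w_a^{1/3}\le C\ell^{-2/3}$.
- Jensen's inequality gives $E\{\hat w_a\log(\hat w_a/w_a)\}\le w_a\log\{1+1/(nw_a)\}\le\sqrt{w_a/n}$.
- Jensen's inequality and bounded variation give $-\sum w_a\log M_a\ge h-\log(\ell\sum M_a)\ge h-C\ell$.

Substituting in (12), and using $n^{-1/2}\ell^{-2/3}\le\Delta^{1/4}$, we get

$$E\Phi_n(\Delta)\ge h-C\{(n\Delta)^{-2/3}+\Delta^{1/4}\}.$$

**Step 3: uniformity in $\Delta$.** By (F3), changing one observation changes $\Phi_n(\Delta)$ by at most $\log(en)/n$. By the bounded differences inequality, $\Phi_n(\Delta)$ falls $n^{-1/4}$ below its mean with probability at most $\exp\{-2\sqrt n/\log^2(en)\}$.

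Take a union bound over the multiples of $n^{-2}$ in $[1/n,1]$. Rounding $\Delta$ up to such a multiple increases $\Lambda$ by at most $1/n$. Thus, w.h.p., for all partitions and all $\Delta\in[1/n,1]$,

$$\Lambda(\mathbf r,\Delta)\ge h-C_0\{(n\Delta)^{-2/3}+\Delta^{1/4}\}.\tag{13}$$

**Step 4: conclusion.** Choose $\theta\le1/2$ with $\log\theta\le h-2C_0$. For $p\le\theta n$, put $\Delta=\theta/p$ in (13) and use $H\le\log p$. This gives $\sqrt{12D}\ge\theta/p\ge1/n$. If $12D\le1$, we may now put $\Delta=\sqrt{12D}$, which proves (6).

For (5) we may assume that the clusters are runs. If $D\le n^{-1/4}$, use (6). Otherwise, let $Q$ have successive cell probabilities $n_j/n$. The numbers $\sqrt D$ and $\sqrt{D(Q)}$ are the $L^2(0,1)$ distances of the empirical and true quantile functions from the same space of step functions. They differ by at most the distance $\omega_n$ between these quantile functions.

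For a law on the line with a finite fifth moment, $E\omega_n^2\le Cn^{-1/2}$ (Fournier and Guillin 2015, Theorem 1). Hence

$$J(\mathbf r)\ge J(Q)-\omega_n/\sqrt D\ge J_*-O_P(n^{-1/8}).\qquad\square$$

### A.4 Proof of Lemma 3

Divide the line into blocks $[j\ell,(j+1)\ell)$, where $\ell=N/(n\alpha)=O(n^{-1/2})$. Cut block $j$ into $L+\nu_j$ equal cells, with $\nu_j\in\{0,1\}$ to be chosen. The nonempty cells are the clusters. Counting the cells in blocks that meet $I'$, and the observations outside $I'$, gives the bound on $p$.

Let $\bar f$ be the average of $f$ on each block. Put

$$\Delta=\frac\ell{L+1/2},\qquad x_\nu=\frac{L+1/2}{L+\nu},\qquad G_{j\nu}=x_\nu^2\sum_{y_i\in\text{block }j}\psi\{(L+\nu)y_i/\ell\}.$$

Bound $H$ by Gibbs' inequality, sharing the probability of each block equally among its cells. Bound $D$ by using cell midpoints as centers. Since $\kappa(x_\nu)\le1/(4L^2)$,

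$$J\le\Lambda(\mathbf r,\Delta)\le-\frac1n\sum_i\log\bar f(y_i)+\frac1{4L^2}+\frac1n\sum_jG_{j\nu_j}.\tag{14}$$

The first term is at most $h+O_P(n^{-1/2})$. Indeed, $\log f(y_1)$ has finite variance, and $\log(f/\bar f)\le|f-\bar f|/\bar f$, whose mean is $O(\ell)$ by bounded variation.

Choose $\nu_j$ to minimize $G_{j\nu}$, so that

$$G_{j\nu_j}=\tfrac12(G_{j0}+G_{j1})-\tfrac12|G_{j0}-G_{j1}|.$$

Because $\psi$ has mean zero over a period, $\sum_j|EG_{j\nu}|=O(n\ell)=O(\sqrt n)$.

Let $\chi(v)=x_0^2\psi(Lv)-x_1^2\psi\{(L+1)v\}$, so $|\chi|\le2$. The Fourier series of $\psi$ and the inequality $x_0x_1\ge1$ give

$$\int_0^1\chi^2=\frac{x_0^4+x_1^4}5-\frac{2x_0^2x_1^2}{5L^2(L+1)^2}\ge0.39.$$

For a block inside $I$, let $W$ be $G_{j0}-G_{j1}$ minus its mean. It is a sum of $n$ independent centered terms bounded by 4. Its variance satisfies $v\ge0.39N-O(N\ell)\ge0.36N$ for large $n$. Hence $EW^4\le3v^2+16v\le4v^2$, and Hölder's inequality gives

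$$E|W|\ge v^{3/2}/(EW^4)^{1/2}\ge0.3\sqrt N.$$

There are at least $n\alpha|I|/N-2$ such blocks, so

$$E\sum_jG_{j\nu_j}\le-0.15\,n\alpha|I|/\sqrt N+O(\sqrt n).$$

Changing one observation changes this sum by at most 4. By the Efron-Stein inequality it is within $O_P(\sqrt n)$ of its mean. Substitution in (14) completes the proof. □

### A.5 Proof of Theorem 1

Fix $T\ge2$ and let $\mathbf r$ be a mode subject to $p\le T$. All statements below hold w.h.p. Lemma 2 shows that $J_1-J_T$ is bounded, so Lemma 1 gives $J(\mathbf r)\le J_T+o(1)$. If $p<T$, no partition with at most one more cluster can therefore lower $J$ by a fixed positive amount.

Put $D_0=E(|y_1|-\mu)^2$. Direct calculation gives

$$1-D_0=4\mu\int_0^\infty x\phi(x+\mu)\,dx\ge2\mu\phi(\mu+1)>0.$$

Comparison with the partition by sign shows that the mode satisfies

$$\log(D/D_0)\le2(\log2-H)+o(1).\tag{15}$$

Suppose that $p<T$.

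**Case 1: $D\le\sqrt{D_0}$.** Let $K$ be a large constant. For some $\tau\in\{K^2,K^4,\dots,K^{2T}\}$, the interval $(\tau/K,K\tau)$ contains no cluster mean. Make the observations in $[\tau,\tau+1]$ a new cluster. Their proportion $w$ satisfies $\log(e/w)\le(\tau+1)^2/2+3$.

The entropy increases by at most $w\log(e/w)$, and $D$ decreases by at least $w\{\tau^2(1-1/K)^2-1\}$. The change in $J$ is therefore at most

$$w\left[\frac{(\tau+1)^2}2+3-\frac{\tau^2(1-1/K)^2-1}{2\sqrt{D_0}}\right].$$

Since $D_0<1$, this is at most $-w$ when $K$ is large. There are finitely many choices of $\tau$, so $w$ is bounded away from zero. Case 1 is thus impossible, for every $\mu>0$.

If the largest cluster has proportion $\frac12+\epsilon$ with $\epsilon\ge0$, then $H\ge\log2-4\epsilon^2$. By (15),

$$\log(D/D_0)\le8\epsilon^2+o(1).\tag{16}$$

A two-cluster mode with sufficiently small $\epsilon$ would therefore fall in Case 1. This proves (a) for $T\ge3$. An unrestricted two-cluster mode is also a mode for $T=3$.

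**Case 2: $D>\sqrt{D_0}$, with $\mu\ge25$.** By (15), $H<\log2$, so the largest cluster has proportion $W=\frac12+\epsilon$ with $\epsilon>0$. By (16), $\epsilon^2\ge(1-D_0)/16-o(1)$.

Split this cluster by sign. The smaller part has proportion $w\ge\epsilon-o(1)\ge\frac15\sqrt{1-D_0}$, so

$$\log(e/w)\le(\mu+1)^2/4+3.$$

The larger part contains at least a quarter of the sample. By the Cauchy-Schwarz inequality its mean is within 2 of $\pm\mu$, so the two means differ by at least $\mu-2$. The change in $J$ is at most

$$w\left[\log(e/w)-\frac{(1-w/W)(\mu-2)^2}{2D}\right].$$

If $w\le1/10$, then $1-w/W\ge0.8$, and (16) gives $D\le1.1$. The bracket is at most $(\mu+1)^2/4+3-(\mu-2)^2/3<-1$.

If $w>1/10$, use $1-w/W\ge1/2$ and the bound $D\le4$ from (15). The bracket is at most $\log(10e)-(\mu-2)^2/16<-1$.

Case 2 is thus also impossible, and $\hat p_T=T$. An unrestricted mode with fewer than $T$ clusters would be a restricted mode, so $\hat p\to\infty$. □

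### A.6 Proof of Theorem 2

**A first bound.** Under the Ewens-Pitman prior, $p$ is a sum of independent Bernoulli variables with total mean $O(\log n)$. Markov's inequality applied to $n^{p/2}$ shows that $\{p\ge\epsilon n\}$ has prior probability at most $e^{-cn\log n}$, where $c$ depends on $\epsilon$.

On the event $\sum y_i^2\le Cn$, which holds w.h.p., we have $\prod f(y_i)/\phi(y_i)\le e^{C'n}$. By (F5), the expectation of $\sum_{p\ge\epsilon n}e^{S(\mathbf r)}$ on this event is at most $e^{C'n-cn\log n}$. The one-cluster partition has $e^S\ge cn^{-\lambda}$. Hence $\hat p=o_P(n)$.

**Part (a).** Choose $Q$ with $J(Q)=h-3\delta$, where $\delta>0$. By (4) and the law of large numbers, the partition it induces has score at least $n(J_1-h+2\delta)$ w.h.p. By Lemma 1, the mode then has $J\le h-\delta$. Inequality (6) forces $D\ge c$.

Suppose two clusters of the mode, of sizes $a\le b$, have means within $\sqrt D$ of each other. Merging them multiplies $\rho$ by at most $1+a/n$. We have

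$$\frac p{p+1}q_p\le q_{p-1}\le q_p\le\frac{p+1}n.$$

By (2), the merger therefore multiplies $B$ by at least $e^{-(a+1)/2}\sqrt{n/(p+1)}$. It multiplies the prior by

$$\frac{(a+b-1)!}{\lambda(a-1)!(b-1)!}\ge\frac{2^{a-1}}\lambda.$$

The product is at least $(e\lambda)^{-1}\sqrt{n/(p+1)}$, which exceeds one w.h.p. This contradicts modality. The cluster means are therefore at least $\sqrt c$ apart, which proves (a).

**Part (b).** Lemmas 1 and 2, with $p\log(en/p)\le3n^{1/3}p^{2/3}$, show that for any $f$, w.h.p. and for all $p\le\theta n$,

$$U(\mathbf r)\le n(J_1-J_*)+Cn^{1/3}p^{2/3}+Cn^{31/32}.\tag{17}$$

A density of bounded variation is bounded away from zero on some interval $I$. In Lemma 3, take $I'=[-u,u]$ and $L=\lceil C_1N^{1/4}\rceil$ with $C_1$ large. This gives a partition with

$$J\le h-cN^{-1/2}+O_P(n^{-1/2}),\qquad \frac pn\le CuN^{-3/4}+\Pr(|y_1|>u)+O_P(n^{-1/2}).\tag{18}$$

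For compact support, fix $u$ to cover it and take $N=C_2(\log n)^4$ with $C_2$ large. In general, take $N=(\log n)^{4+\epsilon}$ and $u=(\log n)^{\epsilon/8}$. The moment assumption makes $\Pr(|y_1|>u)$ smaller than every negative power of $\log n$.

In either case, (4) shows that this partition has score at least $n(J_1-h)+cnN^{-1/2}$ w.h.p. For flat $f$ we have $J_*=h$, so comparison with (17) yields

$$cnN^{-1/2}\le Cn^{1/3}\hat p^{2/3}-\hat p\log n.$$

Positivity of the right side gives $\hat p\le Cn/(\log n)^3$. Dropping its last term gives $\hat p\ge cnN^{-3/4}$, which implies both lower bounds. □

### A.7 Proof of Theorem 3

We first give a criterion that is valid for any $f$. Suppose that, for some $\delta>0$, there is w.h.p. a partition with $p\le n/4$ for which

$$\text{the right side of (3) is at least }n(J_1-J_*+\delta).\tag{19}$$

Detaching one observation from a cluster of size at least three produces at least $n-2p\ge n/2$ distinct partitions. By (F3) and (3), each has score at least $n(J_1-J_*+3\delta/4)$ w.h.p.

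On the other hand, (17) shows that for small $c$ every partition with fewer than $cn$ clusters has score at most $n(J_1-J_*+\delta/4)$. Taking $c\le\delta/2$, we conclude that the HUP fragments $f$.

Now let $f$ be flat. In (18), take $N$ to be a large constant and $u=N^{1/8}$. Then $p/n\le CN^{-5/8}$ w.h.p., and the right side of (3) is at least

$$n\{J_1-h+cN^{-1/2}-CN^{-5/8}\log N\}.$$

For large $N$ this gives (19). □

### A.8 Proof of Theorem 4

Let $Y$ have density $g_t$, let $\varepsilon$ be standard normal, and let $W$ be the distance from $Y$ to $[1,t]$. For $k=1,2$,

$$EW^k\le\frac2t\sum_{j\ge0}E(\varepsilon-j)_+^k\le\frac2t.$$

Gibbs' inequality against the density $e^{-\operatorname{dist}(y,[1,t])}/(t+1)$ gives $h\le\log t+3/t$. Also $\operatorname{Var}Y=(t^2+11)/12$, so $|J_1-\log t|\le10^{-9}$ w.h.p.

**Part (a).** By Poisson summation,

$$\Big|\sum_{l\in\mathbb Z}\phi(y-l)-1\Big|\le2\sum_{k\ge1}e^{-2\pi^2k^2}<6\cdot10^{-9}.$$

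If a density is bounded by $M$, a cell of probability $w$ has conditional variance at least $w^2/(12M^2)$. Concavity of the logarithm gives $J(Q)\ge-\log M$, and clearly $h\ge-\log M$. Therefore

$$J_*\ge\log t-6\cdot10^{-9}.$$

Apply Lemma 3 with

$$\alpha=0.99/t,\quad I=[10,t-10],\quad I'=[-10,t+10],\quad N=4\cdot10^{12},\quad L=3000.$$

Here $1/(4L^2)<2.78\cdot10^{-8}$ and $0.15\,\alpha|I|/\sqrt N>7.35\cdot10^{-8}$. W.h.p., the resulting partition has

$$J\le\log t-4.5\cdot10^{-8},\qquad p/n\le8\cdot10^{-10}.$$

The function $x\{\frac32\log(1/x)+4\}$ increases on $(0,1]$, and is less than $2.9\cdot10^{-8}$ at $x=8\cdot10^{-10}$. The right side of (3) is therefore w.h.p. at least

$$n(J_1-\log t+1.5\cdot10^{-8})\ge n(J_1-J_*+9\cdot10^{-9}).$$

This is (19).

**Part (b).** We use a relative entropy argument of the kind in Barron (1998). Let $\mathbf v$ be the centered sample, scaled to unit length. Under every i.i.d. normal law it has the same distribution $\nu$, and $B(\mathbf r)$ is a function of $\mathbf v$. By (F5), $\pi^{HU}(\mathbf r)B(\mathbf r)$ is the density of a joint law $P'$ of $(\mathbf r,\mathbf v)$, relative to counting measure times $\nu$. Its conditional law given $\mathbf v$ is the posterior.

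Let $P$ be the joint law of the true partition and $\mathbf v$, with marginals $P_{\mathbf r}$ and $P_{\mathbf v}$. Given the component labels, the sample has divergence from $N(EY,\operatorname{Var}Y)^{\otimes n}$ whose mean is $\frac n2\log\operatorname{Var}Y$. By data processing,

$$\mathrm{KL}(P\,\|\,P_{\mathbf r}\otimes\nu)\le\tfrac n2\log\operatorname{Var}Y.$$

Since $P_{\mathbf r}(\mathbf r)\le t!\,t^{-n}$,

$$\mathrm{KL}(P\|P')\le\tfrac n2\log\operatorname{Var}Y-n\log t+\log t!-E_PS^{HU}(\mathbf r).$$

For the true partition, $J_1-J(\mathbf r)$ is at least $-\log t$ and converges in probability to $\frac12\log\operatorname{Var}Y-\log t$. By (3) and Fatou's lemma, $\mathrm{KL}(P\|P')=o(n)$.

Let $P''$ draw $\mathbf v$ from $P_{\mathbf v}$ and then $\mathbf r$ from the posterior. Then $\mathrm{KL}(P''\|P')=\mathrm{KL}(P_{\mathbf v}\|P'_{\mathbf v})=o(n)$. The definition of $m^I$ gives $\sum_p(3/2)^pm^I(p)<\infty$, so $P'(p\ge\epsilon n)\le C(2/3)^{\epsilon n}$. Data processing now yields

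$$E\Pr(p\ge\epsilon n\mid\mathbf y)=P''(p\ge\epsilon n)\le\frac{\mathrm{KL}(P''\|P')+\log2}{-\log P'(p\ge\epsilon n)}\to0.$$

**Part (c).** Let $Q$ assign each point to the nearest of $1,\dots,t$. Then $D(Q)\le E\operatorname{dist}(Y,\mathbb Z)^2+EW^2$. Moreover,

$$6E\operatorname{dist}(Y,\mathbb Z)^2-\tfrac12=E\psi(\varepsilon+\tfrac12)=\frac6{\pi^2}\sum_{k\ge1}\frac{(-1)^ke^{-2\pi^2k^2}}{k^2}<-1.6\cdot10^{-9}.$$

It follows that

$$J(Q)\le\log t+6D(Q)-\tfrac12<\log t-10^{-9}.$$

On the other hand, Jensen's inequality and Poisson summation give

$$h\ge-\log\int g_t^2\ge\log t-2\sum_{k\ge1}e^{-4\pi^2k^2}>\log t-10^{-16}.$$

Thus $g_t$ is not flat. The sample range is at most $C\sqrt{\log n}$ w.h.p., and Theorem 2(a) completes the proof. □
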